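# Unbounded Asymptotic No-Trade Regions under Fixed and Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

The small-cost limit of the Merton problem with fixed and proportional transaction costs is described by an ergodic impulse control problem. Its no-trade region has been taken to be bounded. This is shown to fail for an open set of nondegenerate markets with any number $d\ge2$ of risky assets. In these examples the region contains half-lines, and for $d\ge3$ it has infinite volume. Two estimates are proved for all nondegenerate markets: the volume of the region between the radii $R$ and $2R$ is $O(R^{d-3})$, and confining the state to a ball of large radius $R$ costs at most $e^{-cR^3}$. The examples show that both are sharp up to the constants.

## 1 Introduction

An investor who pays for trading lets the portfolio drift away from the Merton proportions [13] and rebalances only on leaving a no-trade region. For small costs, homogenization [15, 14] describes this region through the *first corrector equation*. This is the dynamic programming equation for steering a Brownian motion against a quadratic running cost. The same control problem gives asymptotic lower bounds for general tracking problems [5].

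Altarovici, Reppen and Soner [2] formally derive the corrector equation for simultaneous fixed and proportional costs and solve it numerically. At the start of their Section 5 they state, without proof, that the asymptotic no-trade region is bounded at each wealth level. Their scheme accordingly asks for a computational domain containing that region, so that the boundary conditions play no role. We ask: *does such a domain exist?*

It does in the three classical cases. With one risky asset, a band policy is optimal (Dai and Yao [8]). With fixed costs alone, the region is an ellipsoid (Atkinson and Wilmott [3]; Altarovici, Muhle-Karbe and Soner [1]). With proportional costs alone, the corrector is convex and the region is bounded (Hynd [11]; Possamaï, Soner and Touzi [14]). One would expect the same in general, because the cost of waiting grows quadratically with the deviation, while the cost of trading grows only linearly.

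In optimal stopping, however, one never stops at a favorable kink of the payoff. This produces unbounded continuation regions for options on the maximum (Broadie and Detemple [4]) and in parallel search (Ke, Tang, Villas-Boas and Zhang [12]). In those problems the kink is part of the data. Here the obstacle is determined by the solution, and the difficulty is to show that it develops a kink at all. We know of no earlier example of this for the corrector equation.

### Main themes

The first theme is a counterexample. For an open set of markets we show that, *whatever the deviations in the first $d-1$ assets*, there are positions in the last asset at which trading is strictly suboptimal. The construction starts from a degenerate problem in which the positions at successive trading times form a controlled random walk between two walls. The optimal steps cannot depend continuously on the position. Their jumps create kinks, and the kinks survive perturbation. A related propagation of kinks along the steps of a random walk is studied by Christensen and Fischer [7].

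The second theme is what replaces boundedness. In every nondegenerate market the region is thin at infinity, and cutting it off costs extremely little. This supports the use of bounded domains in [2], although in our examples no bounded domain is exact. The examples also show that neither estimate can be improved.

All results concern the corrector problem, not the Merton problem at a positive level of costs.

## 2 Model and main results

### 2.1 Market and corrector equation

There are $d\ge2$ risky assets with mean returns $\mu$ and invertible covariance matrix $\Sigma$. The interest rate is $r$. An investor with constant relative risk aversion $\gamma$ and wealth $z$ has Merton proportions $\pi=\Sigma^{-1}(\mu-r\mathbf 1_d)/\gamma$. Each rebalancing incurs one fixed cost $\lambda_f$ and proportional costs at the rate $\nu_p\lambda_f^{3/4}$.

Let $\xi\in\mathbb R^d$ be the deviation of the risky positions from $z\pi$, in units of $\lambda_f^{1/4}$. After division by the marginal value of wealth, the first corrector equation [2, (5.7)–(5.8)] reads

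$$\max\{a-f-\mathscr Lw,\ w-1-\mathbf Hw\}=0\quad\text{on }\mathbb R^d. \tag{2.1}$$

Here

$$f(\xi)=\xi^\top Q\xi,\qquad \mathscr L=\tfrac12\operatorname{Tr}[AD^2],\qquad \mathbf Hw(\xi)=\inf_{\zeta}\{w(\zeta)+|\zeta-\xi|_\nu\},$$

with $|m|_\nu=\sum_i\nu_i|m_i|$. The *data* $(A,Q,\nu)$ are

$$A=z^2G\Sigma G,\qquad Q=\frac{\gamma}{2z}\Sigma,\qquad \nu=\nu_p\mathbf 1_d,\qquad\text{where } G=\operatorname{diag}[\pi]-\pi\pi^\top. \tag{2.2}$$

We allow arbitrary data in the set

$$\mathfrak P=\{(A,Q,\nu):A\succeq0,\ A\ne0,\ Q\succ0,\ \nu\in[0,\infty)^d\}$$

and call them *nondegenerate* if $A\succ0$. For (2.2), this means that no Merton weight vanishes, including that of the safe asset.

For nondegenerate data, a *solution* is a pair $(a,w)\in\mathbb R\times C(\mathbb R^d)$ such that $\mathbf Hw$ is finite and $w$ solves (2.1) in the viscosity sense, with $1+\mathbf Hw$ as a given obstacle. We write

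$$h=\mathbf Hw,\qquad u=1+h-w\in[0,1],\qquad \mathrm{NT}=\{u>0\}.$$

Thus $u$ is the loss from trading immediately, and $\mathrm{NT}$ is the no-trade region. A minimizer $\zeta$ in the definition of $\mathbf Hw(\xi)$ is an *optimal target* for $\xi$.

### 2.2 The ergodic control problem

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and set $\alpha=A^{1/2}$. A strategy consists of stopping times $0\le\tau_1<\tau_2<\cdots$ tending to infinity and $\mathscr F_{\tau_k}$-measurable trades $m_k$. Its state and costs are

$$\xi_t=\alpha W_t+\sum_{\tau_k\le t}m_k,\qquad J_T=\mathbb E\Big[\int_0^Tf(\xi_t)\,dt+\sum_{\tau_k\le T}(1+|m_k|_\nu)\Big],\qquad J=\limsup_{T\to\infty}\frac{J_T}T.$$

Let $a_R$ be the infimum of $J$ over strategies with $|\xi_t|\le R$ for all $t$.

### 2.3 Main results

Set $\mathcal A_R=\{R\le|\xi|\le2R\}$ and $\langle\xi\rangle=1+|\xi|$. The constants $c,C>0$ in the two theorems may depend on the data and the solution.

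**Theorem 2.1.** *For all nondegenerate data a solution exists. Every solution satisfies, for all large $R$,*

$$|\mathrm{NT}\cap\mathcal A_R|\le CR^{d-3}\qquad\text{and}\qquad 0\le a_R-a\le e^{-cR^3}.$$

In particular, $a=\lim_R a_R$ is unique, and for $d=2$ the no-trade region has finite area.

**Theorem 2.2.** *Fix $d\ge2$, $N\ge1$ and $\gamma,r>0$. There is a nonempty open set of parameters $(\mu,\Sigma,z,\nu_p)$, with $\nu_p>0$, $\mu^i>r$, $\pi_i>0$ and $\sum_i\pi_i<1$, for which every solution has the following properties.*

*(i) For every $x\in\mathbb R^{d-1}$ there are $N$ distinct numbers $y_j(x)$, bounded uniformly in $x$, such that $(x,y_j(x))$ has at least two optimal targets and the ball of radius $c\langle x\rangle^{-2}$ around it lies in $\mathrm{NT}$. Moreover, $\mathrm{NT}$ contains $N$ disjoint parallel half-lines.*

*(ii) $|\mathrm{NT}\cap\mathcal A_R|\ge cR^{d-3}$ for all large $R$. In particular, $|\mathrm{NT}|=\infty$ if $d\ge3$.*

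*(iii) $a_R-a\ge e^{-CR^3}$ for all large $R$. In particular, no strategy confined to a bounded set is optimal.*

**Remark 2.3.** In the examples, the last asset has Merton weight close to $1/2$. The others are much more volatile and have small weights. The first is weakly correlated with the last and serves to hedge it. The open set is obtained by compactness and is not quantified. We make no claim that it contains the parameters plotted in [2].

## 3 Proof of Theorem 2.1

### 3.1 Optimal stopping formulation

This subsection includes degenerate data, which are needed in Section 4. Let $h$ be $1$-Lipschitz for $|\cdot|_\nu$. For stopping times with $\mathbb E\tau^2<\infty$, set

$$\Delta(\xi,\tau)=\mathbb E\Big[\int_0^\tau\big(f(\xi+\alpha W_t)-a\big)dt+h(\xi+\alpha W_\tau)-h(\xi)\Big],$$

and define $\mathbf S_ah=1+h+\inf_\tau\Delta(\cdot,\tau)$.

**Lemma 3.1.** *With constants that are locally uniform in $\mathfrak P$ and independent of $a$ and $h$,*

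$$\Delta(\xi,\tau)\ge c\big(|\xi|^2\,\mathbb E\tau+\mathbb E\tau^2\big)-a\,\mathbb E\tau-C\sqrt{\mathbb E\tau}. \tag{3.1}$$

*Consequently, for $a$ in a bounded set,*

$$0\le1+h-\mathbf S_ah\le C\langle\cdot\rangle^{-2},\qquad\qquad \Delta(\xi,\tau)\le0\ \Longrightarrow\ \mathbb E\tau\le C\langle\xi\rangle^{-4}. \tag{3.2}$$

*Moreover, $\mathbf S_ah(\xi)$ is jointly continuous in $\xi$, $a$, the data, and $h$, with the topology of locally uniform convergence for $h$.*

*Proof.* The $i$-th coordinate of $\alpha W$ is $\sqrt{A_{ii}}\,B$ for a scalar Brownian motion $B$. With $M_j=\mathbb EB_\tau^j$, Itô's formula gives

$$\mathbb E\int_0^\tau(\xi_i+\sqrt{A_{ii}}B_t)^2dt=\xi_i^2M_2+\tfrac23\xi_i\sqrt{A_{ii}}M_3+\tfrac16A_{ii}M_4.$$

Since $M_3^2\le M_2M_4$ and $1/9<1/6$, this is at least $c(\xi_i^2M_2+A_{ii}M_4)$. Now $M_2=\mathbb E\tau$, and $M_4\ge c\,\mathbb E\tau^2$ by the Burkholder–Davis–Gundy and Doob inequalities. Summing over $i$ and using the Lipschitz bound on $h$ proves (3.1), and (3.2) follows.

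By (3.1), the infimum can be restricted to $\mathbb E\tau^2\le C$. On this class $\mathbb E|W_\tau|^2$ and $\mathbb E\int_0^\tau(1+|W_t|^2)dt$ are bounded. Hence $\Delta$ is continuous in the stated arguments, uniformly in $\tau$. □

**Lemma 3.2.** *For nondegenerate data, $(a,w)$ is a solution if and only if*

$$w=\mathbf S_ah,\qquad h=\mathbf Hw. \tag{3.3}$$

*In that case the exit time $\tau^*$ of $\xi+\alpha W$ from $\mathrm{NT}$ satisfies $\Delta(\xi,\tau^*)=-u(\xi)$.*

*Proof.* Let $P$ be a quartic polynomial with $\mathscr LP=f-a$. Equation (2.1) says that $w\le1+h$, and that $w+P$ is $\mathscr L$-subharmonic everywhere and $\mathscr L$-harmonic on $\mathrm{NT}$. For a solution, optional sampling therefore gives $w\le\mathbf S_ah$ and

$$\Delta(\xi,\tau^*\wedge t)=\mathbb E\,u(\xi+\alpha W_{\tau^*\wedge t})-u(\xi)\le1.$$

By (3.1), $\mathbb E(\tau^*)^2<\infty$. Letting $t\to\infty$ yields $\Delta(\xi,\tau^*)=-u(\xi)$, and hence (3.3).

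Conversely, (3.3) gives $(w+P)(\xi)=\inf_\tau\mathbb E(1+h+P)(\xi+\alpha W_\tau)$. By dynamic programming, this continuous function is subharmonic. By optional sampling, it is the largest continuous subharmonic minorant of $1+h+P$ with quartic growth. It is harmonic off the contact set, since otherwise harmonic replacement in a small ball would increase it. □

For degenerate data we take (3.3) as the definition of a solution. The *target set* is $\mathcal T=\{w=h\}=\{u=1\}$.

**Lemma 3.3.** *(i) A solution exists for all data in $\mathfrak P$.*

*(ii) Every point has an optimal target, and all optimal targets lie in $\mathcal T$. There are bounds $|a|\le C$ and $\mathcal T\subset\{|\zeta|\le R_0\}$ that are locally uniform in $\mathfrak P$.*

*(iii) If a sequence of data converges in $\mathfrak P$, then any corresponding solutions with $h_n(0)=0$ have a subsequence along which $(a_n,w_n,h_n)$ converges locally uniformly to a solution for the limit data.*

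*Proof.* (i) Let $\mathcal K$ be the compact convex set of functions that are $1$-Lipschitz for $|\cdot|_\nu$ and vanish at $0$. By (3.2), restricting the infimum in $\mathbf{HS}_ah(\xi)$ to $\{|\zeta|\le R\}\cup\{\xi\}$ changes it by at most $CR^{-2}$. Hence $(a,h)\mapsto\mathbf{HS}_ah$ is continuous.

The function $a\mapsto\mathbf{HS}_ah(0)$ is concave and nonincreasing. It is at least $1-C/|a|$ for $a<0$ by (3.1), and at most $C-a$ by the choice $\tau=1$. It therefore has a unique zero $a(h)$, which is bounded and continuous on $\mathcal K$. The Schauder–Tychonoff theorem, applied to $h\mapsto\mathbf{HS}_{a(h)}h$, gives a solution.

(ii) Applying $\mathbf H$ to $w\ge1-\sup u+h$ shows that $\sup u=1$. The inequalities $u\le C/|a|$ for $a<0$ and $u(0)\ge a-C$ then bound $a$, and (3.2) bounds $\mathcal T$. Finally,

$$w(\zeta)+|\zeta-\xi|_\nu\ge h(\xi)+1-u(\zeta).$$

So minimizing sequences for $\mathbf Hw(\xi)$ are bounded and accumulate in $\mathcal T$.

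(iii) Apply the Arzelà–Ascoli theorem to $h_n$ and then Lemma 3.1. The identity $h_n=\mathbf Hw_n$ passes to the limit because the optimal targets stay bounded. □

For nondegenerate data, $w$ is smooth near the compact set $\mathcal T$. If $\zeta$ is an optimal target for $\xi$, then using $\zeta+\eta$ as a competitor for $\xi+\eta$ gives

$$h(\xi+\eta)\le h(\xi)+Dw(\zeta)\cdot\eta+C|\eta|^2. \tag{3.4}$$

This holds first for small $\eta$, and then for all $\eta$ because $h$ is Lipschitz. Thus $h$ is semiconcave, and $|\partial_iw(\zeta)|\le\nu_i$. This translation argument is standard in impulse control; see Guo and Wu [10].

### 3.2 The volume estimate

Let $\phi\in[0,1]$ be smooth, equal to $1$ on $\mathcal A_R$, and supported in $\{R/2\le|\xi|\le3R\}$, with $|D^j\phi|\le CR^{-j}$ for $j=1,2$. A subscript $\varepsilon<1$ denotes mollification.

By (3.4), $\mathscr Lh_\varepsilon\le C$. By Lemma 3.3(ii), $h$ is affine on each component of $\{\min_i|\xi_i|>R_0\}$. Hence $\int\phi(\mathscr Lh_\varepsilon)^+\le CR^{d-1}$. One integration by parts gives $|\int\phi\,\mathscr Lh_\varepsilon|\le CR^{d-1}$. Therefore

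$$\int\phi\,|\mathscr Lh_\varepsilon|\le CR^{d-1}.$$

Let $F$ be smooth and convex, with $0\le F'\le1$ and $F=0$ on a neighborhood of $(-\infty,0]$. On $\mathrm{NT}$ we have $\mathscr Lu=\mathscr Lh+f-a$ in the sense of distributions. So for small $\varepsilon$,

$$\mathscr L[F(u_\varepsilon)]\ge F'(u_\varepsilon)(\mathscr Lh_\varepsilon+f_\varepsilon-a)\quad\text{on }\operatorname{supp}\phi.$$

For large $R$ it follows that

$$cR^2\int\phi F'(u_\varepsilon)\le\int|\mathscr L\phi|+\int\phi|\mathscr Lh_\varepsilon|\le CR^{d-1}.$$

Let $\varepsilon\to0$ and then $F'\to1_{(0,\infty)}$. This gives $|\mathrm{NT}\cap\mathcal A_R|\le CR^{d-3}$.

### 3.3 The truncation estimate

For a confined strategy with $J_T<\infty$, define the excess cost of the $k$-th trade by

$$e_k=1+|m_k|_\nu+w(\xi_{\tau_k})-w(\xi_{\tau_k-})\ \ge\ u(\xi_{\tau_k-}).$$

Optional sampling between trades gives

$$J_T-aT\ge w(0)-\mathbb Ew(\xi_T)+\mathbb E\sum_{\tau_k\le T}e_k, \tag{3.5}$$

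with equality if the state stays in $\mathrm{NT}$ between trades. In particular, $a_R\ge a$.

Now let $R>2R_0$. Trade to a measurably selected optimal target at time zero, and again on each exit from $\mathrm{NT}\cap\{|\xi|<R\}$. The state must travel a fixed positive distance between trades, so $J_T<\infty$. Each $e_k$ is at most one. For $k\ge2$, it vanishes unless $|\xi_{\tau_k-}|=R$.

From any point with $|\xi|\ge R/2$, Lemmas 3.1 and 3.2 give $\mathbb E\tau^*\le CR^{-4}$. By Doob's inequality, the probability of moving a distance $C'R^{-2}$ by time $\tau^*$ is at most $1/2$, for a suitable $C'$. Apply the strong Markov property on the spheres of radii $R/2+jC'R^{-2}$. An excursion from $\mathcal T$ then reaches radius $R$ with probability at most $p_R=2^{-\lfloor R^3/(2C')\rfloor}$.

The expected number of trades up to time $T$ is at most $J_T$. Equality in (3.5) thus gives $J_T\le aT+O(1)+p_RJ_T$. Hence $a_R\le a/(1-p_R)$, which completes the proof of Theorem 2.1. □

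## 4 The reference problem

Write $\xi=(x,y)$ with $y\in\mathbb R$ and $x=(x_1,x')\in\mathbb R^{d-1}$. For $q,L>0$, the *reference data* are

$$\mathscr L=\tfrac12\partial_{yy},\qquad f=6(y+x_1)^2+|x'|^2+qy^2,\qquad \nu=(0,\dots,0,\bar\nu),\quad \bar\nu=\tfrac43qL^3. \tag{4.1}$$

Only $y$ diffuses, and changing $x$ incurs only the fixed cost. Thus $h$ depends on $y$ alone. Put

$$\omega=(128/9)^{1/4}<2.$$

**Proposition 4.1.** *Let $I\subset(-L,L)$ be a closed interval of length $\omega$. For all large $q$, every solution for the data (4.1) has the following properties.*

*(i) If $y\in I$, then every optimal target for $(x,y)$ has last coordinate $y$.*

*(ii) The derivative $\partial_yw$ exists on $\mathcal T$, and no connected subset of*

$$\Gamma=\{(y,\partial_yw(x,y)):(x,y)\in\mathcal T,\ y\in I\}$$

*projects onto $I$.*

*Moreover, $a/q\to L^2$ as $q\to\infty$, uniformly over solutions.*

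The rest of this section proves the proposition. All limits and thresholds in $q$ are uniform over solutions.

### 4.1 Reduction to a random walk

Let $V(s)=(s^2-1)^2$. Choose a polynomial $p$ with $p''(y)=2(qy^2-a+2)$, and set $\Psi=h+p$. The affine part of $p$ is fixed in Lemma 4.3. Define

$$F_x(y)=V(y+x_1)+|x'|^2y^2+\Psi(y).$$

Then $\mathscr L(F_x-h)=f-a$, so (3.3) becomes

$$u(x,\cdot)=F_x-\operatorname{conv}F_x. \tag{4.2}$$

This is the convex envelope description of one-dimensional stopping, cf. [9]. Jensen's inequality gives one direction. Exit times from bounded intervals attain the envelope, because $F_x$ is superlinear.

For $l,\rho\ge0$, define

$$\mathbf E_{l,\rho}\Psi(y)=\frac{\rho\,\Psi(y-l)+l\,\Psi(y+\rho)}{l+\rho},\qquad g(l,\rho)=(l\rho-1)^2+\tfrac13l\rho(\rho-l)^2,$$

with $\mathbf E_{0,0}\Psi=\Psi$. The centered law on $\{-l,\rho\}$ has second, third and fourth moments $l\rho$, $l\rho(\rho-l)$ and $l\rho(\rho^2-l\rho+l^2)$. Completing a square in (4.2) gives

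$$w(x,y)+p(y)=\min_{l,\rho\ge0}\Big\{g(l,\rho)+\mathbf E_{l,\rho}\Psi(y)+6l\rho\Big(x_1+y+\frac{\rho-l}3\Big)^2+l\rho|x'|^2\Big\}. \tag{4.3}$$

We can choose $x$ to make the last two terms vanish. Since $h\le w$, this shows

$$\Psi(y)\le g(l,\rho)+\mathbf E_{l,\rho}\Psi(y)\qquad\text{for all }y,l,\rho. \tag{4.4}$$

Let $\mathcal O$ be the set of triples $(y,l,\rho)$ for which equality holds in (4.4). They satisfy $l\rho>0$, since otherwise the right side is $1+\Psi(y)$. By (4.3), the points of $\mathcal T$ are exactly

$$(-\theta,0,\dots,0,y),\qquad\text{where }\theta=y+\tfrac13(\rho-l)\text{ and }(y,l,\rho)\in\mathcal O.$$

Let $Y$ be the projection of $\mathcal T$ onto the $y$-axis.

Given a triple in $\mathcal O$, let $\Lambda$ be the affine function that agrees with $V(\cdot-\theta)+\Psi$ at $y-l$ and $y+\rho$. It equals the convex envelope at the intermediate point $y$, so it is a supporting line. The quartic $\varphi=\Lambda-V(\cdot-\theta)$ therefore satisfies

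$$\begin{aligned}&\varphi\le\Psi\ \text{ on }\mathbb R,&&\text{with equality at }y-l\text{ and }y+\rho,\\ &\Psi\le1+\varphi=w(-\theta,0,\dots,0,\cdot)+p\ \text{ on }[y-l,y+\rho],&&\text{with equality at }y.\end{aligned} \tag{4.5}$$

We call $\varphi'(y)$ the *slope* of the triple. It equals $\partial_yw+p'$ at the corresponding target and is continuous on $\mathcal O$. We call $y-l$ the *left endpoint* of the triple.

**Lemma 4.2.** *(i) Every triple in $\mathcal O$ has $l,\rho<\omega$. In particular, $\mathcal O$ is compact.*

*(ii) A triple in $\mathcal O$ is determined by $y$ and its slope.*

*(iii) If $s$ is the left endpoint of a triple in $\mathcal O$, then at most one triple in $\mathcal O$ has first coordinate $s$.*

*Proof.* (i) For $s\in[y-l,y+\rho]$, put $l_s=s-y+l$ and $\rho_s=y+\rho-s$. The calculation leading to (4.3) gives

$$1+\varphi(s)=g(l_s,\rho_s)+\mathbf E_{l_s,\rho_s}\Psi(s)+\tfrac23l_s\rho_s(s-y)^2.$$

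By (4.4) and $\varphi\le\Psi$, the last term is at most one. At $s=y-3l/4$ it exceeds $9l^4/128$. Thus $l<\omega$, and likewise $\rho<\omega$. Finally, $\mathcal O$ is closed and $Y$ is bounded.

(ii) Take two triples $(y,l,\rho)$ and $(y,\tilde l,\tilde\rho)$ with the same slope. The polynomial $\varphi-\tilde\varphi$ has degree at most three and a double zero at $y$. It therefore equals $(s-y)^2k(s)$ with $k$ affine.

By (4.5), $k\ge0$ at $y-l$ and $y+\rho$, while $k\le0$ at $y-\tilde l$ and $y+\tilde\rho$. So $k$ vanishes near $y$, and hence everywhere. Thus $\varphi=\tilde\varphi$, and comparing cubic coefficients gives $\theta=\tilde\theta$.

The pair $(l,\tilde\rho)$ now also attains the minimum in (4.3) at the common target. By (4.4) the square term must vanish, so $\tilde\rho-l=\rho-l$. Hence $\tilde\rho=\rho$, and then $\tilde l=l$.

(iii) Let $\varphi$ belong to a triple with left endpoint $s$, and let $\tilde\varphi$ belong to a triple at $s$. Near $s$ we have $\varphi\le\Psi\le1+\tilde\varphi$, with equality at $s$. Therefore $\tilde\varphi'(s)=\varphi'(s)$, and (ii) applies. □

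Part (iii) is a version of a familiar principle in Hamilton–Jacobi theory: optimal trajectories do not run into singularities of the value function [6].

### 4.2 The walls

**Lemma 4.3.** *The affine part of $p$ can be chosen so that, for some $b_-<b_+$,*

$$\Psi(b_\pm)=0,\qquad p'(b_\pm)=\mp\bar\nu,\qquad Y\subset(b_-,b_+),\qquad \Psi(y)\ge\tfrac q6\operatorname{dist}(y,[b_-,b_+])^4.$$

*As $q\to\infty$, we have $a/q\to L^2$ and $b_\pm\to\pm L$.*

*Proof. Step 1.* Let $\hat\Psi=\operatorname{conv}\Psi$. Let $E$ be the closed set of points having no neighborhood on which $\hat\Psi$ is affine. Since $\Psi$ is superlinear, $E$ is unbounded in both directions and $\Psi=\hat\Psi$ on $E$.

The set $E$ does not meet $Y$. Indeed, a triple at $s\in E$ would give

$$\hat\Psi(s)=\Psi(s)\ge\mathbf E_{l,\rho}\hat\Psi(s)>\hat\Psi(s).$$

Since $h(y)=\min_{s\in Y}\{h(s)+\bar\nu|y-s|\}$, the function $h$ is, locally outside $Y$, a minimum of at most two affine functions with slopes $\pm\bar\nu$. At a point of $E$, the supporting line of $\Psi$ excludes a concave kink. Hence $h$ is affine near each $s\in E$, with $h'(s)=\pm\bar\nu$, and $p''(s)\ge0$.

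*Step 2.* Call a bounded component $(s,t)$ of $\mathbb R\setminus E$ a gap. On a gap, $\Psi'(s)=\Psi'(t)$, which means

$$h'(t)-h'(s)=2\int_s^t(a-2-qy^2)\,dy. \tag{4.6}$$

The integrand is nonpositive at $s$ and $t$. The function $h'$ is locally constant on $E$, equal to $-\bar\nu$ far to the left and to $\bar\nu$ far to the right. So it increases across some gap $(b_-,b_+)$.

By (4.6), $a-2=qb^2$ for some $b>0$, and every gap across which $h'$ increases contains $(-b,b)$. There is thus only one such gap. Consequently there is no gap across which $h'$ decreases. Any further gap would make the right side of (4.6) negative, so $E=\mathbb R\setminus(b_-,b_+)$.

Choose the affine part of $p$ so that $\hat\Psi=0$ on $[b_-,b_+]$. Outside this interval,

$$\Psi''(y)=2q(y^2-b^2)\ge2q\operatorname{dist}(y,[b_-,b_+])^2.$$

This proves the displayed assertions of the lemma.

*Step 3.* Equation (4.6) gives $\int_{b_-}^{b_+}(b^2-y^2)dy=\frac43L^3$, so $b\ge L$. For $t>L$, apply (4.4) at $y=L$ and at $y=-L$, both times with endpoints $\pm t$, and add. Since $h$ is $\bar\nu$-Lipschitz,

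$$b^2(t^2-L^2)\le\tfrac43L^3(t-L)+\tfrac16(t^4-L^4)+q^{-1}g(t+L,t-L).$$

Letting $q\to\infty$ and then $t\downarrow L$ gives $b\to L$. Finally,

$$\int_{[b_-,b_+]\setminus[-b,b]}(y^2-b^2)\,dy=\tfrac43(b^3-L^3)\to0,$$

so $b_\pm\to\pm L$. □

**Lemma 4.4.** *Fix a sufficiently small $\eta>0$. For all large $q$:*

*(i) If $|y|\le L-\eta$, every optimal target for $(x,y)$ has last coordinate $y$. In particular, $y\in Y$.*

*(ii) The point $s_0=-L+\eta$ is not the left endpoint of any triple in $\mathcal O$.*

*Proof.* For large $q$, all triples in $\mathcal O$ have $|\theta|\le L+2$.

(i) Suppose that $(-\theta,0,\dots,0,s)$ is an optimal target with $s<y$. The case $s>y$ is symmetric. Then $\Psi(y)-\Psi(s)=\int_s^y(\bar\nu+p')$. By Lemma 4.3,

$$q^{-1}(\bar\nu+p'(t))=2\int_t^{b_+}(b^2-v^2)\,dv\ \longrightarrow\ \tfrac23(L-t)^2(t+2L)$$

locally uniformly in $t$. Since $s>b_-$, we obtain $\Psi(y)-\Psi(s)\ge c_\eta q\,(y-s)$.

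On the other hand, let $K=\operatorname{conv}[V(\cdot-\theta)+\Psi]$. By (4.2), $\Psi\le1+K-V(\cdot-\theta)$, with equality at $s$. The function $K$ is convex and nonnegative, and $K(b_+)\le V(b_+-\theta)$. Thus

$$\frac{K(y)-K(s)}{y-s}\le\frac{V(b_+-\theta)}{b_+-y}.$$

It follows that $\Psi(y)-\Psi(s)\le C_\eta(y-s)$, with $C_\eta$ independent of $q$. This is a contradiction for large $q$.

(ii) Suppose that $s_0$ is a left endpoint. The corresponding affine function satisfies $\Lambda(b_\pm)\le V(b_\pm-\theta)$. Interpolating between $b_-$ and $b_+$ gives

$$\Psi(s_0)=\Lambda(s_0)-V(s_0-\theta)\le C_L(s_0-b_-)\le2C_L\eta,$$

where $C_L$ depends only on $L$. Take $\eta<1/16$ so small that $2C_L\eta<1/4$. By (i) there is a triple $(s_0,l,\rho)\in\mathcal O$, and

$$\tfrac14>\Psi(s_0)\ge(l\rho-1)^2+\frac{\rho}{l+\rho}\Psi(s_0-l).$$

Hence $l\rho>1/2$, and therefore $l,\rho\in(1/4,2)$. But then $s_0-l\le b_--1/8$. By Lemma 4.3 the last term tends to infinity with $q$, which is a contradiction. □

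### 4.3 Proof of Proposition 4.1

Write $I=[s,s+\omega]$, and take $\eta$ in Lemma 4.4 so small that $I\subset[-L+\eta,L-\eta]$. Only the assertion about connected subsets of $\Gamma$ remains to be proved.

By Lemma 4.2(i)–(ii), $\Gamma$ is homeomorphic to $\mathcal O\cap\{y\in I\}$ through a map that preserves $y$. Suppose that a connected subset of the latter projects onto $I$. Let $\mathcal C$ be the component of the compact set $\mathcal O\cap\{s_0\le y\le s+\omega\}$ containing this subset. Then $\mathcal C$ projects onto an interval $[s_1,s+\omega]$ with $s_0\le s_1\le s$.

The left endpoints of the triples in $\mathcal C$ form an interval. A triple at $s_1$ contributes a point below $s_1$. By Lemma 4.2(i), a triple at $s+\omega$ contributes a point above $s$. Hence, for some $\varepsilon>0$, every point of $[s_1-\varepsilon,s_1]$ is a left endpoint. Lemma 4.4(ii) then forces $s_0<s_1-\varepsilon$.

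By Lemmas 4.2(iii) and 4.4(i), exactly one triple lies over each point of $[s_1-\varepsilon,s_1]$. Since $\mathcal O$ is compact, these triples form a continuous arc. The arc meets $\mathcal C$ over $s_1$, so it is contained in $\mathcal C$. This contradicts the definition of $s_1$. □

## 5 Proof of Theorem 2.2

### 5.1 Persistence of the kinks

For nondegenerate data, call $\xi$ a *$\delta$-kink* if it has optimal targets $\zeta,\tilde\zeta$ with $|\partial_yw(\zeta)-\partial_yw(\tilde\zeta)|\ge\delta$.

**Lemma 5.1.** *Fix $L$, $I$ and $q$ as in Proposition 4.1. There are $\delta>0$ and a neighborhood $\mathcal U\subset\mathfrak P$ of the reference data such that the following hold for all nondegenerate data in $\mathcal U$ and all solutions.*

*(i) For every $x\in\mathbb R^{d-1}$, the segment $\{x\}\times I$ contains a $\delta$-kink.*

*(ii) Given $R_1$, one can shrink $\mathcal U$ so that, whenever $(x,y)$ is a $\delta$-kink with $y\in I$, the disc $\{(\tilde x,y):|\tilde x|\le R_1\}$ lies in $\mathrm{NT}$.*

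*Proof. Step 1.* Consider nondegenerate data converging to (4.1). By Lemma 3.3, we may assume that corresponding solutions converge to a reference solution $(a,w)$. Let $x_n\in\mathbb R^{d-1}$ be arbitrary, let $I\ni y_n\to y$, and let $\zeta_n\to\zeta$ be optimal targets for $(x_n,y_n)$. We claim that

$$\zeta\in\mathcal T,\qquad\zeta_d=y,\qquad\partial_yw_n(\zeta_n)\to\partial_yw(\zeta). \tag{5.1}$$

For any fixed $\hat\zeta$, optimality and the triangle inequality give

$$w_n(\zeta_n)+\nu^n_d|\zeta_{n,d}-y_n|\le w_n(\hat\zeta)+\nu^n_d|\hat\zeta_d-y_n|+\sum_{i<d}\nu_i^n|\hat\zeta_i-\zeta_{n,i}|.$$

The last sum tends to zero, regardless of $x_n$. Hence $\zeta$ is an optimal target for the level $y$ in the reference problem. Proposition 4.1(i) gives $\zeta_d=y$.

Since $u(\zeta)=1$, a fixed ball around $\zeta$ lies in $\mathrm{NT}_n$ for large $n$. On a fixed ball around zero, the functions $v\mapsto w_n(\zeta_n+\alpha_nv)$ therefore have Laplacians $2(a_n-f_n)(\zeta_n+\alpha_nv)$. These functions converge uniformly to $w(\zeta+v_d\mathbf e_d)$, where $\mathbf e_d$ is the last unit vector. Interior estimates for the Poisson equation give

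$$\alpha_nDw_n(\zeta_n)\to\partial_yw(\zeta)\,\mathbf e_d.$$

As $Dw_n(\zeta_n)$ is bounded and $\alpha_n\to\mathbf e_d\mathbf e_d^\top$, the claim follows.

*Step 2.* If (i) fails, there is a sequence as in Step 1 for which $\{x_n\}\times I$ contains no $1/n$-kink. By (3.4), the function $h_n(x_n,\cdot)$ is semiconcave. Where it is differentiable, its derivative equals $\partial_yw_n$ at any optimal target. Taking one-sided limits shows that each one-sided derivative also equals $\partial_yw_n$ at some optimal target. The jumps of the derivative on $I$ are therefore smaller than $1/n$.

Let $\Gamma_n$ be the graph of this derivative over $I$, with the jumps filled in. The sets $\Gamma_n$ are compact, connected and uniformly bounded. A subsequence converges in the Hausdorff metric to a connected set that projects onto $I$. By (5.1), this set lies in $\Gamma$, contradicting Proposition 4.1(ii).

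*Step 3.* Suppose that (ii) fails along a sequence. By (5.1), the limiting reference solution has two targets at some level $y$ with different values of $\partial_yw$. Moreover, $u(\tilde x,y)=0$ for some $|\tilde x|\le R_1$.

The function $h$ is then touched from above at $y$ by two smooth functions with different derivatives. So $F_{\tilde x}$ has no supporting line at $y$. By (4.2), $u(\tilde x,y)>0$, a contradiction. □

**Lemma 5.2.** *Fix nondegenerate data, a solution, and $\delta>0$. There is $c>0$ such that, for every $\delta$-kink $\xi_0$,*

$$u(\xi)\ge c\langle\xi_0\rangle^{-2}\qquad\text{whenever }|\xi-\xi_0|\le c\langle\xi_0\rangle^{-2}.$$

*Proof.* Taking the minimum of (3.4) over the two targets gives

$$\mathbb Eh(\xi_0+\alpha W_t)\le h(\xi_0)-\tfrac12\mathbb E\big|(Dw(\zeta)-Dw(\tilde\zeta))\cdot\alpha W_t\big|+Ct\le h(\xi_0)-c_1\sqrt t+Ct.$$

Since $h$ is Lipschitz, for $t\le1$ and $|\xi-\xi_0|\le1$ we obtain

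$$u(\xi)\ge-\Delta(\xi,t)\ge c_1\sqrt t-C\langle\xi_0\rangle^2t-C|\xi-\xi_0|.$$

Choose $\sqrt t$ to be a small multiple of $\langle\xi_0\rangle^{-2}$. □

### 5.2 The lower bounds

We first prove (i)–(iii) of Theorem 2.2 for all nondegenerate data near suitable reference data.

*Step 1. Choice of parameters.* Take $L>N\omega/2$ and disjoint closed intervals $I_1,\dots,I_N\subset(-L,L)$ of length $\omega$.

For $L'\ge L$, let $F$ be an even function with $F''(y)=2(L'^2-y^2)^+$. When $L'=L$, the derivative $F'$ increases from $-\frac43L^3$ to $\frac43L^3$ and stays away from both values on $I_1$. We can therefore choose a small $\kappa>0$, and then $L'>L$ close to $L$, so that

$$\sup_{y^*\in I_1}\operatorname{Lip}\big(F-\kappa|\cdot-y^*|\big)<\tfrac43L^3. \tag{5.2}$$

Fix $q$ so large that Proposition 4.1 applies to each $I_j$ and every reference solution has $a\le qL'^2-3$. Take $\delta$ and a relatively compact $\mathcal U$ from Lemma 5.1, common to all the intervals. After shrinking $\mathcal U$, we may assume that $q$ times the supremum in (5.2) is at most $\nu_d$. By Lemma 3.3(iii), we may also assume that

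$$f+\tfrac12A_{dd}\,qF''\ge qL'^2-1\ge a+1\quad\text{on }\mathbb R^d. \tag{5.3}$$

Let $R_0$ bound the targets for all data in $\mathcal U$.

*Step 2. Proof of (i) and (ii).* Lemma 5.1 provides a $\delta$-kink $(x,y_j(x))$ in each segment $\{x\}\times I_j$. Lemma 5.2 provides the surrounding balls.

Set $x^0=R_0\mathbf 1_{d-1}$. For $t\ge1$, the proportional costs of reaching $\zeta\in\mathcal T$ from $(tx^0,y)$ and from $(x^0,y)$ differ by an amount independent of $\zeta$. These two points therefore have the same optimal targets. So the half-lines

$$\{(tx^0,y_j(x^0)):t\ge1\},\qquad j=1,\dots,N, \tag{5.4}$$

consist of $\delta$-kinks. This proves (i). Integrating the lengths of the $y$-sections of $\mathrm{NT}$ over $R\le|x|\le3R/2$ proves (ii).

*Step 3. Good strategies spend time near a kink.* Let $y^*=y_1(x^0)$. For $R_1>|x^0|+1$, let $\chi(x)\in[0,1]$ be a smooth cutoff equal to one for $|x|\le R_1-1$ and to zero for $|x|\ge R_1$, with $C^2$ bounds independent of $R_1$. Let $j_\varepsilon$ be a smooth convex function equal to $|\cdot|$ outside $(-\varepsilon,\varepsilon)$. For $\varepsilon\le\varepsilon_0=1/(q\kappa)$, set

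$$\psi(x,y)=qF(y)-q\kappa\big[\chi(x)j_\varepsilon(y-y^*)+(1-\chi(x))j_{\varepsilon_0}(y-y^*)\big].$$

The difference $q(F-\kappa|\cdot-y^*|)-\psi$ takes values in $[0,1]$. Hence

$$\psi(\xi)-\psi(\zeta)\le1+|\zeta-\xi|_\nu\qquad\text{for all }\xi,\zeta. \tag{5.5}$$

Let $\mathcal P=\{|x|\le R_1,\ |y-y^*|\le\varepsilon\}$. Since $|j_\varepsilon'|\le1$ and $|j_\varepsilon-j_{\varepsilon_0}|\le\varepsilon_0$,

$$\mathscr L\psi\ge\tfrac12A_{dd}\,qF''-C_\varepsilon1_{\mathcal P}-C_11_{\{|x|\ge R_1-1\}}.$$

Here $C_1$ is independent of $\varepsilon$, $R_1$, $y^*$ and the data in $\mathcal U$. Fix $R_1$ so large that $f\ge a+1+C_1$ on $\{|x|\ge R_1-1\}$, throughout $\mathcal U$. Together with (5.3), this gives

$$f+\mathscr L\psi\ge a+1-C_\varepsilon1_{\mathcal P}. \tag{5.6}$$

Now shrink $\mathcal U$ according to Lemma 5.1(ii). Fix nondegenerate data in $\mathcal U$ and a solution. Then choose $\varepsilon$ so small that the compact convex set $\mathcal P$ lies in $\mathrm{NT}$.

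For a confined strategy, Itô's formula, (5.5) and (5.6) yield

$$J_T\ge(a+1)T-C_\varepsilon\int_0^T\mathbb P[\xi_t\in\mathcal P]\,dt-O(1)\qquad\text{as }T\to\infty.$$

Every confined strategy with $J\le a+1/2$ thus satisfies

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P[\xi_t\in\mathcal P]\,dt\ge\frac1{2C_\varepsilon}. \tag{5.7}$$

The right side does not depend on the confinement radius.

*Step 4. Proof of (iii).* Let $R$ be large. From any point of $\mathcal P$, follow the segment to $(x^0,y^*)$, and then the first half-line in (5.4) up to radius $R+2$. This path has length at most $CR$. By Lemma 5.2 and the compactness of $\mathcal P\subset\mathrm{NT}$, we have $u\ge cR^{-2}$ within distance $cR^{-2}$ of the path.

Traverse the path at constant speed in time $1/R$, and let $\beta_s$ denote the displacement at time $s$. The Cameron–Martin formula, together with symmetry and Jensen's inequality, gives

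$$\mathbb P\Big[\sup_{s\le1/R}|\alpha W_s-\beta_s|\le cR^{-2}\Big]\ge e^{-\frac12\int|\alpha^{-1}\dot\beta|^2}\;\mathbb P\Big[\sup_{s\le1/R}|\alpha W_s|\le cR^{-2}\Big].$$

The integral is at most $CR^3$. The Brownian small-ball estimate $\mathbb P[\sup_{s\le t}|W_s|\le\eta]\ge ce^{-Ct/\eta^2}$ then shows that the right side is at least $e^{-CR^3}$.

Consider a strategy confined to radius $R$, with $J\le a+1/2$. Suppose that $\xi_t\in\mathcal P$ and that the subsequent Brownian increments follow this tube. The strategy must then trade during $(t,t+1/R]$. Its first such trade starts inside the tube, so its excess cost is at least $cR^{-2}$. After enlarging $C$,

$$\mathbb E\sum_{t<\tau_k\le t+1}e_k\ge e^{-CR^3}\,\mathbb P[\xi_t\in\mathcal P].$$

Integrate over $t\in[0,T-1]$ and use (3.5) and (5.7). This gives $J-a\ge e^{-CR^3}/(2C_\varepsilon)$. All other confined strategies have $J-a>1/2$, so the bound in (iii) follows. Since $a_R\to a$ by Theorem 2.1, no confined strategy is optimal.

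### 5.3 Market parameters

It remains to realize data in $\mathcal U$ by a market. Let $D=\operatorname{diag}[\varepsilon,\dots,\varepsilon,1]$, with a new small parameter $\varepsilon>0$. The substitution $\xi=D\hat\xi$ changes the data to

$$(D^{-1}AD^{-1},\ DQD,\ D\nu).$$

Properties (i) and (iii) are unaffected by this substitution, apart from the constants, and (ii) follows from (i). So it suffices to place the transformed data in $\mathcal U$.

Let $Q_0$ be the matrix of the quadratic form in (4.1). Choose

$$z=\Big(\frac{8\gamma}{6+q}\Big)^{1/3},\qquad \nu_p=\bar\nu,\qquad \Sigma=\frac{2z}\gamma D^{-1}Q_0D^{-1},\qquad \pi=(t,\dots,t,\tfrac12),$$

and set $\mu=r\mathbf 1_d+\gamma\Sigma\pi$. By (2.2), $DQD=Q_0$ and $D\nu=\bar\nu(\varepsilon,\dots,\varepsilon,1)$. For fixed $\varepsilon$, as $t\downarrow0$,

$$D^{-1}AD^{-1}\to\frac{z^2}{16}\Sigma_{dd}\,\mathbf e_d\mathbf e_d^\top=\mathbf e_d\mathbf e_d^\top.$$

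Taking first $\varepsilon$ and then $t>0$ small places the transformed data in the interior of $\mathcal U$.

The Merton weights are positive and sum to less than one, so the data are nondegenerate. The entries of $\Sigma$ are nonnegative and its diagonal is positive, so $\mu^i>r$ for every $i$. The inequalities on $\pi$ and $\mu$, and membership of the transformed data in the interior of $\mathcal U$, persist under small changes of $(\mu,\Sigma,z,\nu_p)$. This proves Theorem 2.2. □

**Remark 5.3.** The particular value of $z$ is a choice of units: after rescaling space and time, $z$ and $\nu_p$ enter (2.1) only through $\nu_pz^{3/4}$. For $N=1$ the construction works for every $L>(8/9)^{1/4}$. We do not claim that this threshold is necessary.
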